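# Signal thresholds for joint effect selection in Gaussian multi-response multilevel models with unknown covariances and as few as two units

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multilevel studies often record many responses in a small number of units. Si, Lamb, Schmitt and Li (2017) obtained an oracle property for joint selection of fixed and random effects, with independent responses, fixed dimensions and many units. We give a finite-sample theory for the Gaussian model with any number of responses and arbitrary unknown covariances. The main result assumes fewer unit-level predictors than units and, in each unit, at least two more observations than individual-level predictors. A rule whose only input is an error level $\alpha$ then recovers both sets of effects above explicit thresholds. For well-conditioned designs with at least twice as many units as unit-level predictors, the fixed effect threshold is optimal up to a constant at every covariance. It contains the factor $(P/\alpha)^{1/\nu}$, where $P$ counts the candidate fixed effects and $\nu$ the between-unit degrees of freedom. This factor is the cost of not knowing the covariances, and no number of responses removes it. The random effect threshold is optimal under additional effective rank conditions. With many units, a second rule covers smaller units and general designs that are estimable in blocks.

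## 1. Introduction

Surveys of nurse care coordination measure several activities for each nurse, and nurses are nested in hospital units. It is much easier to add a question than to add a unit. This motivates joint selection: a predictor too weak to be seen in any one response may be visible in all of them together.

Si *et al.* (2017) implemented this idea with two adaptive $l_{21}$-penalties. Their Theorems 1–3 state that a local maximizer of the penalized likelihood identifies the true model and has the oracle property. The number of units $N$ tends to infinity, while the effects, the number of predictors and the number of responses $S$ stay fixed. The likelihood treats the responses as independent.

Three questions remain. First, how much weaker can the effects be when $S$ is larger? Second, can many responses make up for a shortage of units? Third, what is lost when the responses may be correlated in an unknown way?

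This article answers them for Gaussian data, under the rank conditions of Section 3. Let $\Gamma$ be the $S\times S$ covariance matrix of the estimate of a fixed effect $\beta\in\mathbb R^S$ constructed in Section 4. The effect can be selected once $\|\beta\|^2$ is a sufficiently large constant multiple of

$$\|\Gamma\|_F\,\tau+\|\Gamma\|\,\tau^2,\qquad \tau=(P/\alpha)^{1/\nu}\sqrt{\log(P/\alpha)}.$$

For well-conditioned designs with $\nu\ge N/2$, no rule that controls false selections improves on this by more than a constant. With known covariances, $\tau$ would be $\sqrt{\log(P/\alpha)}$. Unknown covariances therefore cost only a constant exactly when $\nu$ is at least of order $\log(P/\alpha)$. With a bounded number of units the oracle property is still attainable, but the number of responses must grow polynomially in $P/\alpha$.

We also give a threshold for random effects, which is optimal under effective rank conditions. Finally, an example with known variances shows that the adaptive $l_{21}$-penalty can fail far above the fixed effect threshold.

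Section 2 discusses earlier work, Section 3 sets out the model, and Section 4 defines the selection rules. Section 5 states their properties, Section 6 contains the comparison, and Section 7 concludes. All proofs are in the Supplementary Material at the end.

## 2. Literature review

For one response, joint selection of fixed and random effects by penalized likelihood was developed by Bondell *et al.* (2010) and Ibrahim *et al.* (2011). Fan and Li (2012) and Li *et al.* (2018) allowed the number of predictors to grow. These papers do not address the role of $S$.

For several responses, the closest recent work is Chen *et al.* (2026). Their moment method allows correlated responses and sub-Weibull tails, and it has finite-sample guarantees. Their random effect theorem treats the fixed effects as known and assumes an irrepresentability condition. For light tails and balanced units, their explicit bound on each variance is of order $N^{-1/2}$ up to logarithms, and it does not decrease with $S$. Our thresholds apply to sums over responses, treat all parameters as unknown, and come with lower bounds.

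Without a multilevel structure, Lounici *et al.* (2011) analyzed the group lasso, and Butucea *et al.* (2023) found necessary and sufficient conditions for group selection in a Gaussian sequence model. Rates involving the Frobenius norm of a covariance are familiar from signal detection (Laurent *et al.*, 2012). Blanchard and Fermanian (2023) obtained such rates for unknown covariance, given enough observations. To our knowledge, the optimal dependence on $\nu$ when $\nu$ is smaller than the logarithm of the inverse error level is new, even for a single effect.

Our rules are assembled from known tools. Sums of squares over many responses go back to Dempster (1958), and exact tests based on rotational symmetry were developed by Läuter (1996) and Langsrud (2005). Equalizing variances with residuals follows the idea of Scheffé (1943). The block rule draws on Rao (1971), Ibragimov and Müller (2010), and Kim and Ramdas (2024). The random-sign prior in our lower bound is standard (Baraud, 2002). The additional step is to show that a rank-one random effect can imitate a fixed effect drawn from this prior.

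## 3. A multi-response multilevel model with unrestricted covariances

Unit $i=1,\dots,N$ has $n_i$ individuals, an $n_i\times S$ response matrix $Y_i$, and an $n_i\times Q$ matrix $Z_i$ of individual-level predictors. The unit-level predictors form an $N\times K$ matrix $X=(x_{ik})$ with columns $x_k$. All predictors are nonrandom. The two levels are

$$Y_i=Z_iA_i+E_i,\qquad A_{iq}=\sum_{k=1}^K x_{ik}\beta_{kq}+b_{iq},\tag{1}$$

where $A_{iq}\in\mathbb R^S$ is row $q$ of $A_i$. There are $P=KQ$ fixed effects $\beta_{kq}\in\mathbb R^S$.

The rows of all the $E_i$ are independent $N(0,\Sigma)$, with $\Sigma\ne0$. The $Q\times S$ matrices $b_i$ with rows $b_{iq}$ are i.i.d. centered Gaussian and independent of the errors. Their covariance is arbitrary. Write $\Psi_q=\operatorname{Cov}(b_{iq})$. Joint selection means finding the nonzero $\beta_{kq}$ and the nonzero $\Psi_q$. Equation (1) of Si *et al.* (2017) is the case of independent responses.

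Our main results assume that

$$\operatorname{rank}Z_i=Q\ \text{ for all }i,\qquad \operatorname{rank}X=K<N,\qquad r:=\sum_i(n_i-Q)\ge2N.\tag{2}$$

The last inequality holds if every $n_i\ge Q+2$. Define

$$\nu=N-K,\quad u_k=[(X^TX)^{-1}]_{kk},\quad v_{iq}=[(Z_i^TZ_i)^{-1}]_{qq},\quad v_q=\max_iv_{iq},\quad \Sigma_q=\Psi_q+v_q\Sigma .$$

We also consider the general form

$$Y_i=W_iB+Z_ib_i+E_i,\tag{3}$$

where $W_i$ is any $n_i\times P$ matrix, $B$ has rows $\beta_p$, and (2) is not assumed.

Throughout, $0<\alpha\le0.01$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C$ and $c$ denote positive universal constants whose values may change. We write

$$\rho(\Gamma,x)=\|\Gamma\|_F\sqrt x+\|\Gamma\|x .$$

## 4. Model selection by rotation and block tests

### 4.1. The rotation rule

Assume (2), and fit least squares within each unit. Let $\hat A^{(q)}$ be the $N\times S$ matrix with rows $\hat A_{iq}$. In orthonormal bases of the residual spaces, the residuals give $r$ independent $N(0,\Sigma)$ rows, independent of the fitted coefficients. Put the first $N$ in a matrix $R_0$ and the rest in $R_1$. The matrix

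$$\tilde A^{(q)}=\hat A^{(q)}+\operatorname{diag}\big(\sqrt{v_q-v_{iq}}\big)_{i\le N}\,R_0$$

has independent rows with the common covariance $\Sigma_q$.

Let the $\nu$ columns of $F$ be an orthonormal basis of the orthogonal complement of the column space of $X$. Let $f_k=X(X^TX)^{-1}e_k/\sqrt{u_k}$, which is a unit vector. Each effect is assigned a matrix $M$ and a coordinate projection $\Pi$.

- For fixed effect $(k,q)$, let $M=[f_k,F]^T\tilde A^{(q)}$, and let $\Pi$ keep the first row.
- For random effect $q$, let $M$ be $F^T\tilde A^{(q)}$ stacked above $\sqrt{v_q}R_1$, and let $\Pi$ keep the first $\nu$ rows.

With $O$ a uniformly distributed orthogonal matrix, set

$$\pi(M)=\Pr\big(\|\Pi OM\|_F\ge\|\Pi M\|_F\,\big|\,M\big).$$

This probability can be approximated to any accuracy by sampling $O$. The *rotation rule* selects a fixed effect if $\pi\le\alpha/(2P)$, and a random effect if $\pi\le\alpha/(2Q)$.

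### 4.2. The block rule

For model (3), divide the units into an even number $J$ of blocks, with stacked data $Y^{(j)},W^{(j)}$. We require that each block admit vectors $l_{jp}$ and symmetric matrices $H_{jq}$ such that

$$l_{jp}^TW^{(j)}=e_p^T,\qquad H_{jq}W^{(j)}=0,\qquad\operatorname{tr}H_{jq}=0,\qquad\sum_{i\in\text{block }j}Z_i^T(H_{jq})_{ii}Z_i=e_qe_q^T.\tag{4}$$

Here $(H_{jq})_{ii}$ is the diagonal submatrix for unit $i$. These linear equations express estimability. They make $\hat\beta_{jp}=Y^{(j)T}l_{jp}$ unbiased for $\beta_p$, and $\operatorname{tr}(Y^{(j)T}H_{jq}Y^{(j)})$ unbiased for $\operatorname{tr}\Psi_q$.

For random effect $q$, let $\xi_j$ be the latter estimate, $j\le J$. For fixed effect $p$, let $\bar\beta_p$ be the average of $\hat\beta_{jp}$ over $j\le J/2$, and let $\xi_j=\bar\beta_p^T\hat\beta_{jp}$ for $j>J/2$. With $L=\log((P+Q)/\alpha)$, the *block rule* selects an effect if

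$$\sum_j\xi_j>C_0\Big(L\sum_j\xi_j^2\Big)^{1/2},\tag{5}$$

where $C_0$ is a sufficiently large universal constant.

After either rule, the selected model is refitted without a penalty.

## 5. Finite-sample and asymptotic properties

Put $L_1=\log(P/\alpha)$, $L_2=\log(Q/\alpha)$ and $\omega=(P/\alpha)^{1/\nu}$. The two thresholds are

$$\theta_{kq}=u_k\Big(\|\Sigma_q\|_F\,\omega\sqrt{L_1}+\|\Sigma_q\|\,\omega^2L_1\Big),\qquad 
\vartheta_q=v_q\Big(\|\Sigma\|_F\sqrt{L_2/\nu}+\|\Sigma\|L_2/\nu\Big).$$

For $\Psi_q\neq0$, let $\eta_q=\operatorname{tr}\Psi_q/\|\Psi_q\|\ge1$ be its effective rank.

Theorem 1 gives the guarantees of the rotation rule, and Theorem 2 gives lower bounds for all rules. Theorem 3 treats general designs. Corollary 1 is the resulting oracle property.

**Theorem 1.** *Assume (1) and (2). For every $S$ and every parameter value, the rotation rule has the following properties.*

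*(a) The probability that it selects any zero effect is at most $\alpha$.*

*(b) With probability at least $1-\alpha/2$, it selects every fixed effect with $\|\beta_{kq}\|^2\ge C\theta_{kq}$.*

*(c) If $r\ge CL_2$, then with probability at least $1-\alpha/2$ it selects every random effect with*

$$\operatorname{tr}\Psi_q\ge C\,(Q/\alpha)^{2/(\nu\eta_q)}\,\vartheta_q .$$

The extra factor in (c) is at most $e^2$ when $\eta_q\ge L_2/\nu$.

**Theorem 2.** *Assume (1), (2) and $N\ge2K$. Suppose that for some $\kappa\ge1$ and all $i,k$,*

$$Z_i^TZ_i\preceq\kappa\operatorname{diag}(1/v_1,\dots,1/v_Q),\qquad\|x_k\|^2\le\kappa/u_k .$$

*Fix $\Sigma$. Consider any selection rule, possibly depending on $\Sigma$, that has property (a) of Theorem 1 at all parameter values with this $\Sigma$.*

*(a) Fix any covariance matrices $\Psi_1^\circ,\dots,\Psi_Q^\circ$. At some parameter value, with probability greater than $\alpha$, the rule misses a fixed effect $(k,q)$ for which $\Psi_q=\Psi_q^\circ$ and $\|\beta_{kq}\|^2\ge c\kappa^{-2}\theta_{kq}$.*

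*(b) At some parameter value, with probability greater than $\alpha$, the rule misses a random effect with $\operatorname{tr}\Psi_q\ge c\kappa^{-1}\vartheta_q$. If $\|\Sigma\|_F^2/\|\Sigma\|^2\ge L_2/\nu$, this parameter value can be chosen so that every nonzero $\Psi_q$ has $\eta_q\ge L_2/\nu$.*

For bounded $\kappa$ and $N\ge2K$, the fixed effect threshold is thus optimal at every covariance. The random effect threshold is optimal under the two effective rank conditions in part (b). Both conditions are automatic if $\nu\ge L_2$. When $K=1$, every nonzero fixed effect used in the proof of (a) meets the stated bound, so (a) is also a lower bound for exact recovery of the fixed effects.

If $\Sigma_q$ were known, one could compare $\|\Pi M\|_F^2$ with $\operatorname{tr}\Sigma_q+C\rho(\Sigma_q,L_1)$. By Lemma 1(i) below, this attains $\theta_{kq}$ with $\omega$ replaced by one. Hence $\omega$ is the cost of unknown covariances. It is paid even if $\Sigma$ is known and $\Sigma_q$ happens to be diagonal.

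For illustration, let the eigenvalues of $\Sigma_q$ be of order one and let $u_k\asymp1/N$. Suppose the entries of $\beta_{kq}$ have mean square $\delta^2\le1/N$. Under the assumptions of Theorem 2 with bounded $\kappa$, the necessary and sufficient number of responses is

$$S\asymp\frac{(P/\alpha)^{2/\nu}\log(P/\alpha)}{(N\delta^2)^2}.$$

**Theorem 3.** *Assume (3), (4) and $J\ge CL^2$. Let $\bar\Sigma$ be any matrix with $\operatorname{Cov}(\operatorname{vec}Y_i)\preceq\bar\Sigma\otimes I_{n_i}$ for all $i$. Put*

$$\bar u_p=\max_j\|l_{jp}\|^2/J,\qquad\bar v_q=\max_j\|H_{jq}\|_F/\sqrt J .$$

*The probability that the block rule selects any zero effect is at most $\alpha$. With probability at least $1-\alpha$, it selects every fixed effect with $\|\beta_p\|^2\ge C\bar u_p\,\rho(\bar\Sigma,L)$ and every random effect with $\operatorname{tr}\Psi_q\ge C\bar v_q\|\bar\Sigma\|_F\sqrt L$.*

The rule does not use $\bar\Sigma$.

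**Corollary 1.** *Suppose the assumptions of Theorem 1, including $r\ge CL_2$, or those of Theorem 3 hold, and every nonzero effect meets its bound. Then any estimator refitted on the selected model equals the same estimator on the true model with probability at least $1-2\alpha$.*

*In particular, this probability tends to one in each of the following regimes.*

*(i) Many units. The parameters and $P,Q,S$ are fixed, $N\to\infty$, and $\alpha=1/N$. Either (2) holds with $u_k=O(1/N)$ and $v_q=O(1)$, or (4) holds with $J\ge CL^2$, bounded $\|Z_i\|$, and $\bar u_p,\bar v_q^2=O(1/N)$.*

*(ii) Many responses. $N$ and $K$ are fixed, $S\to\infty$, and (2) holds. The quantities $u_k,v_q,\|\Sigma\|,\|\Psi_q\|$ are uniformly bounded. Every nonzero $\|\beta_{kq}\|^2$ and $\operatorname{tr}\Psi_q$ is at least a fixed positive multiple of $S$. Finally, $\alpha\to0$ with $\omega^2L_1=o(S)$ and $L_2=o(r)$.*

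Case (i) is the regime of Si *et al.* (2017). There, the refitted maximum likelihood estimator has the same limit law as the oracle, and no penalty needs to be tuned. Case (ii) includes $N=2$ and $K=1$.

## 6. Comparison with the adaptive $l_{21}$-penalty

Take $K=1$, $x_{i1}=1$, $Q=3$, $\Sigma=I$ and no random effects, and treat these variance parameters as known. Stack the $Z_i$ into a matrix $W$ with $m$ rows and columns $w_p$. The criterion of Si *et al.* (2017), with least squares weights $\tilde\beta_{ps}$, becomes

$$\tfrac12\|Y-WB\|_F^2+\lambda\sum_{p=1}^3\Big(\sum_{s=1}^S\beta_{ps}^2/\tilde\beta_{ps}^2\Big)^{1/2}.\tag{6}$$

**Proposition 1.** *Fix a design with $\|w_p\|^2=m$, $w_1^Tw_2=w_1^Tw_3=0$ and $w_2^Tw_3=m/2$. Let $\beta_2=\beta_3=0$, and let $\beta_{1s}^2=1/(20m)$ for all $s$. As $S\to\infty$, with probability tending to one, there is no $\lambda>0$ for which the minimizer of (6) selects exactly the first predictor.*

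Here $\|\beta_1\|^2$ is of order $S$. If (2) holds and $\alpha$ is fixed, the threshold in Theorem 1(b) is only of order $\sqrt S$.

## 7. Conclusions

This article replaced a fixed-dimensional oracle property by finite-sample thresholds valid for any number of correlated responses. Many responses can compensate for few units. For fixed effects, the factor $(P/\alpha)^{1/\nu}$ limits how far this goes when the covariances are unknown.

Several limitations remain. First, the results use normality. Second, the full model must be estimable, so designs with more predictors than observations are not covered. Third, effects are selected for all responses together. Fourth, Theorem 3 has no matching lower bound for general designs. Finally, the random effect bounds differ by the factor $(Q/\alpha)^{2/(\nu\eta_q)}$, which matters when units are few and $\Psi_q$ has low effective rank.

## Supplementary Material

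### S1. Proof of Theorem 1

**Lemma 1.** *Let $M=D+G$ have $n$ rows, where $D$ is fixed and the rows of $G$ are independent $N(0,\Gamma)$. Let $x\ge1$.*

*(i) For fixed symmetric $H$, with probability at least $1-4e^{-x}$,*

$$\big|\operatorname{tr}(M^THM)-\operatorname{tr}(D^THD)-\operatorname{tr}H\operatorname{tr}\Gamma\big|\le C\Big(\|HD\|_F\sqrt{\|\Gamma\|x}+\|H\|_F\|\Gamma\|_F\sqrt x+\|H\|\|\Gamma\|x\Big).$$

*(ii) With probability at least $1-e^{-x}$,*

$$\|MM^T-DD^T-(\operatorname{tr}\Gamma)I\|\le C\Big(\|D\|\sqrt{\|\Gamma\|(n+x)}+\rho(\Gamma,n+x)\Big).$$

*Proof.* The cross term $2\operatorname{tr}(D^THG)$ is centered normal with variance at most $4\|\Gamma\|\|HD\|_F^2$. The term $\operatorname{tr}(G^THG)$ is a quadratic form in standard normal variables with matrix $\Gamma\otimes H$. The normal tail bound and the Hanson–Wright inequality give (i). For (ii), apply (i) to $H=yy^T$ for each $y$ in a $1/4$-net of the unit sphere with at most $9^n$ points. ∎

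**Part (a).** For a zero effect, the rows of $M$ are i.i.d. centered normal. Hence $M$ has the same law as $O'M$, where $O'$ is an independent uniform orthogonal matrix. Given $M$, the value $\pi(O'M)$ is the upper tail function of $\|\Pi OM\|_F$ evaluated at an independent copy of that variable. Therefore $\Pr(\pi\le\gamma)\le\gamma$ for every $\gamma$. Summing over effects proves (a).

For the remaining parts, put $H=\Pi-O^T\Pi O$. Then $\operatorname{tr}H=0$, $\|H\|\le1$, and

$$\pi(M)=\Pr\big(\operatorname{tr}(M^THM)\le0\mid M\big).$$

**Part (b).** Fix $(k,q)$. Put $\gamma=e^{-L_1}/2$, $\Gamma=\Sigma_q$ and $\Lambda=\|\beta_{kq}\|^2/u_k$. We assume $\Lambda\ge C_1\rho(\Gamma,\omega^2L_1)$ with $C_1$ large, and show that $\Pr(\pi>\gamma)\le\gamma$. A union bound then proves (b).

Here $M=D+G$ has $\nu+1$ rows, and $DD^T=\Lambda e_1e_1^T$. Let $t=(1-O_{11}^2)^{1/2}$. The nonzero eigenvalues of $H$ are $\pm t$, and $\operatorname{tr}(D^THD)=\Lambda t^2$. The variable $t^2$ is Beta$(\nu/2,1/2)$, which is stochastically larger than Beta$(\nu/2,1)$. Thus

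$$\Pr(t\le z)\le z^\nu\qquad(z>0).\tag{7}$$

*Case $\nu\le6L_1$.* Let $\Delta=MM^T-DD^T-(\operatorname{tr}\Gamma)I$. By Lemma 1(ii), with probability at least $1-\gamma$,

$$\frac{2\|\Delta\|}{\Lambda}\le C\bigg(\sqrt{\frac{\|\Gamma\|L_1}{\Lambda}}+\frac{\rho(\Gamma,L_1)}\Lambda\bigg)\le\frac C\omega\big(C_1^{-1/2}+C_1^{-1}\big)\le\frac1{2\omega}.$$

Also $\operatorname{tr}(M^THM)\ge\Lambda t^2-2t\|\Delta\|$. On this event, (7) gives $\pi\le(2\omega)^{-\nu}\le\gamma$.

*Case $\nu>6L_1$.* By (7), $\Pr(t\le1/2)\le2^{-6L_1}\le\gamma^2/2$. Given $O$ with $t>1/2$, Lemma 1(i) with $x=4L_1$ yields

$$\operatorname{tr}(M^THM)\ge\Lambda/4-C\big(\sqrt{\Lambda\|\Gamma\|L_1}+\rho(\Gamma,L_1)\big)>0,$$

except with probability $4e^{-4L_1}\le\gamma^2/2$. Hence $E\pi\le\gamma^2$, and Markov's inequality finishes this case.

**Part (c).** Fix $q$, and put $\gamma=e^{-L_2}/2$ and $\Gamma=v_q\Sigma$. Conditionally on the random effects, $M=D+G$ as in Lemma 1, with $n=\nu+r-N$ rows. By (2), $n\ge2\nu$ and $n\ge r/2$. Only the first $\nu$ rows of $D$ can be nonzero, and unconditionally they are independent $N(0,\Psi_q)$.

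We first bound $\|D\|_F$ from below. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Psi_q$. For $z>0$, concavity of the logarithm gives

$$E\exp\Big(-\frac{\|D\|_F^2}{2z\mu_1}\Big)=\prod_j\Big(1+\frac{\mu_j}{z\mu_1}\Big)^{-\nu/2}\le(1+1/z)^{-\nu\eta_q/2}.$$

Hence $\Pr(\|D\|_F^2\le z\nu\operatorname{tr}\Psi_q)\le(ez)^{\nu\eta_q/2}$. Take $z=(\gamma/2)^{2/(\nu\eta_q)}/e$. The signal assumption implies that, with probability at least $1-\gamma/2$,

$$\|D\|_F^2\ge C_1\big(\|\Gamma\|_F\sqrt{\nu L_2}+\|\Gamma\|L_2\big),\tag{8}$$

where $C_1$ is as large as we wish.

Fix such a $D$. By its singular value decomposition, $\|\Pi OD\|_F^2/\|D\|_F^2$ is a convex combination of variables $\|\Pi Oy\|^2$ with $\|y\|=1$. Each has mean $\nu/n\le1/2$. By concentration on the sphere, each has centered sub-Gaussian norm at most $C/\sqrt n$, and so does the combination. Consequently,

$$\operatorname{tr}(D^THD)=\|D\|_F^2-\|\Pi OD\|_F^2\ge\|D\|_F^2/4,$$

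except with probability $2e^{-cn}\le\gamma^2/4$. The last inequality uses $r\ge CL_2$.

For such $O$, apply Lemma 1(i) with $x=4L_2$ and $\|H\|_F^2\le2\nu$. By (8), $\operatorname{tr}(M^THM)>0$ except with probability $\gamma^2/4$. Thus $E(\pi\mid D)\le\gamma^2/2$, and $\Pr(\pi>\gamma\mid D)\le\gamma/2$. The total failure probability is at most $\gamma$. Summing over $q$ proves (c). ∎

### S2. Proof of Theorem 2

Write KL for Kullback–Leibler divergence. The data processing inequality gives $\mathsf P(\mathcal E)\log(1/\mathsf P'(\mathcal E))\le\mathrm{KL}(\mathsf P\|\mathsf P')+\log2$. Hence, for $\ell\ge4\log2$,

$$\mathsf P'(\mathcal E)\le e^{-\ell}\ \text{ and }\ \mathrm{KL}(\mathsf P\|\mathsf P')\le\ell/4\quad\Longrightarrow\quad\mathsf P(\mathcal E)\le1/2.\tag{9}$$

**Lemma 2.** *Let $\Gamma\ne0$ be a covariance matrix, and let $x>0$. There is a random vector $\zeta\in\mathbb R^S$ with $\|\zeta\|^2\ge\rho(\Gamma,x)/2$ and the following properties. For $g\in\mathbb R^N$, let $\mathsf P_g$ be the law of $g\zeta^T+G$, where $G$ is independent of $\zeta$ and has independent $N(0,\Gamma)$ rows.*

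*(i) If $\|g\|\le1$, then $\mathrm{KL}(\mathsf P_g\|\mathsf P_0)\le x$.*

*(ii) If $0<\|g\|=\|h\|\le1$ and the angle $\phi$ between $g$ and $h$ is at most $\pi/2$, then $\mathrm{KL}(\mathsf P_g\|\mathsf P_h)\le x\sin^2\phi$.*

*Proof.* Work in an eigenbasis of $\Gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and discard coordinates with $\lambda_j=0$. Let $\zeta_j=\pm\sqrt{\lambda_ja_j}$ with independent fair signs.

Choose either $a_j=\sqrt x\,\lambda_j/\|\Gamma\|_F$ or $a=(x,0,\dots,0)$. These give $\|\zeta\|^2=\|\Gamma\|_F\sqrt x$ and $\|\zeta\|^2=\|\Gamma\|x$, respectively, and we take the larger. In both cases $\sum_j\min(a_j,a_j^2)\le x$.

The columns are independent under $\mathsf P_g$. Put $y=a_j\|g\|^2\le a_j$. Standardized column $j$ has density $w\mapsto e^{-y/2}\cosh(\sqrt{a_j}\,g^Tw)$ with respect to $N(0,I)$. This density has second moment $\cosh y$. By Jensen's inequality, the divergence in (i) for this column is at most $\log\cosh y\le\min(y,y^2)$.

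For (ii), let $\varphi(\mu)=E\log\cosh(\mu+\sqrt y\,\varepsilon)$, with $\varepsilon$ standard normal. The divergence for this column equals $\varphi(y)-\varphi(y\cos\phi)$. The derivative $\varphi'(\mu)=E\tanh(\mu+\sqrt y\,\varepsilon)$ is odd, 1-Lipschitz and bounded by one. So the divergence is at most

$$y(1-\cos\phi)\min(1,y)\le\min(y,y^2)\sin^2\phi .$$

Summing over columns proves both claims. ∎

**Step 1: reduction to independent problems.** We use only parameter values under which the $b_{iq}$ are independent over $q$. Suppose we observe each $A_{iq}$ with independent $N(0,v_q\Sigma/\kappa)$ noise. Since $(Z_i^TZ_i)^{-1}\succeq\operatorname{diag}(v_q)/\kappa$ and $\Sigma$ is known, we can simulate the least squares estimates by adding noise. We can also simulate the residuals. It therefore suffices to treat randomized rules in this more informative experiment. Its data are $Q$ independent $N\times S$ matrices, one for each $q$.

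Put $\gamma=6\alpha/Q$ and $\ell=\log(1/\gamma)$. Then $\ell\ge4\log2$ and $\ell\ge L_2/2$. Suppose that for each $q$ we find a null prior and an alternative prior such that

$$\text{no test between the two resulting laws has both error probabilities below }\gamma.\tag{10}$$

Choose between the two priors by independent fair coins, one for each $q$. Each coin has Bayes error at least $\gamma/2$. By independence, any rule identifies all the coins with probability at most

$$(1-\gamma/2)^Q\le e^{-3\alpha}<1-2\alpha .$$

In our constructions, a designated effect is zero under the null and meets the claimed bound under the alternative. A rule contradicting the theorem would then identify all the coins with probability at least $1-2\alpha$. So (10) is sufficient.

In Steps 2 and 3, let $\Gamma=\Psi_q^\circ+v_q\Sigma/\kappa$. When $\Psi_q=\Psi_q^\circ$, we have $\Gamma\succeq\Sigma_q/\kappa$. Let $\omega_0\ge e^2$ be a large universal constant.

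**Step 2: part (a) when $\omega\le\omega_0$.** Here we argue directly. Set all fixed effects to zero and all $\Psi_q=\Psi_q^\circ$. The $P$ events "the selected set of fixed effects is exactly $\{(k,q)\}$" are disjoint, and their total probability is at most $\alpha$. One of them therefore has probability at most $e^{-L_1}$.

For that pair, set $\beta_{kq}=\zeta/\|x_k\|$, with $\zeta$ from Lemma 2 and $x=L_1/4$. Matrix $q$ now has law $\mathsf P_g$ with $g=x_k/\|x_k\|$. By Lemma 2(i) and (9), the event has average probability at most $1/2$. However,

$$\|\beta_{kq}\|^2\ge\frac{u_k}{2\kappa}\rho(\Gamma,L_1/4)\ge c\kappa^{-2}\theta_{kq}.$$

A rule contradicting (a) would give the event probability at least $1-2\alpha$ for every value of $\zeta$. This is impossible.

**Step 3: part (a) when $\omega>\omega_0$.** The designated effect is $(1,q)$. Take $\zeta$ from Lemma 2, with $x$ chosen below.

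Under the null prior, all fixed effects of predictor $q$ are zero and $\Psi_q=\Psi_q^\circ+\zeta\zeta^T/N$. The resulting law $\mathsf P^{\rm null}$ is the mixture of $\mathsf P_g$ over $g\sim N(0,I_N/N)$.

Extend $f_1$ to an orthonormal basis of the column space of $X$. For $0<z\le1$, let $\mathcal G$ be the event that

- $f_1^Tg\in[1/4,1/2]$;
- the other $K-1$ coordinates of $g$ in this basis have absolute value at most $1/(2\sqrt N)$;
- the $\nu$ coordinates of $F^Tg$ have absolute value at most $z/(4\sqrt N)$.

These coordinates are independent, and $N\le2\nu$. Hence $\Pr(\mathcal G)\ge c^Nz^\nu\ge(c_1z)^\nu$ for a universal $c_1>0$.

Choose $z=(2\gamma)^{1/\nu}/c_1$. Since $K\le\nu$,

$$z=\frac{(12K)^{1/\nu}}{c_1\omega}\le\frac{24}{c_1\omega}\le1$$

when $\omega_0$ is large. Thus $\Pr(\mathcal G)\ge2\gamma$.

For $g\in\mathcal G$, let $h$ be the projection of $g$ on the column space of $X$, rescaled so that $\|h\|=\|g\|$. Then $\|g\|\le1$ and $f_1^Th\ge1/4$. The angle between $g$ and $h$ is acute, and its sine is at most $z$.

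Under the alternative prior, draw $g$ conditionally on $\mathcal G$ and set $\Psi_q=\Psi_q^\circ$. Define the fixed effects by $\sum_kx_k\beta_{kq}^T=h\zeta^T$. The resulting law $\mathsf P^{\rm alt}$ is the corresponding mixture of the $\mathsf P_h$.

Let $\mathsf P^*$ be the mixture of $\mathsf P_g$ conditionally on $\mathcal G$, and take $x=\ell/(4z^2)$. By joint convexity of KL and Lemma 2(ii),

$$\mathrm{KL}(\mathsf P^*\|\mathsf P^{\rm alt})\le\ell/4,\qquad\text{while}\qquad\mathsf P^{\rm null}\ge2\gamma\,\mathsf P^* .$$

Suppose a test accepts the null with $\mathsf P^{\rm alt}$-probability below $\gamma$. By (9), it rejects with $\mathsf P^*$-probability at least $1/2$. It therefore rejects with $\mathsf P^{\rm null}$-probability at least $\gamma$. This proves (10).

It remains to check the size of the effect. We have $L_1=\nu\log\omega\ge2\nu\ge2\log K$. So $L_2\ge L_1/2$, $\ell\ge L_1/4$ and $x\ge c\,\omega^2L_1$. Under the alternative, $\beta_{1q}=\sqrt{u_1}(f_1^Th)\zeta$. Therefore

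$$\|\beta_{1q}\|^2\ge u_1\rho(\Gamma,x)/32\ge c\kappa^{-1}\theta_{1q}.$$

**Step 4: part (b).** Set all fixed effects to zero. Let $\Gamma=v_q\Sigma/\kappa$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Under the null, $\Psi_q=0$. Under the alternative, $\Psi_q$ has the eigenvectors of $\Gamma$ and eigenvalues $\lambda_jy_j$. The divergence of the alternative from the null is

$$\frac N2\sum_j\{y_j-\log(1+y_j)\}\le N\sum_j\min(y_j/2,\ y_j^2/4).$$

If $\|\Sigma\|_F^2/\|\Sigma\|^2\ge L_2/\nu$, the first term of $\vartheta_q$ is the larger. Take $y_j=\lambda_j\sqrt{\ell/N}/\|\Gamma\|_F$. This gives $\operatorname{tr}\Psi_q=\|\Gamma\|_F\sqrt{\ell/N}$ and $\eta_q=\|\Sigma\|_F^2/\|\Sigma\|^2\ge L_2/\nu$.

Otherwise, take $y_1=\ell/(2N)$ and all other $y_j=0$. This gives $\operatorname{tr}\Psi_q=\|\Gamma\|\ell/(2N)$.

In either case $\operatorname{tr}\Psi_q\ge c\kappa^{-1}\vartheta_q$, and the divergence is at most $\ell/4$. So (9) implies (10). ∎

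### S3. Proof of Theorem 3

It suffices to bound the error probability for each effect by $e^{-L}$. For a fixed effect, condition on $\bar\beta_p$. In both cases the $\xi_j$ are then independent with a common mean $\mu$, which is zero for a zero effect.

Each $\xi_j-\mu$ is a centered normal variable or a centered Gaussian quadratic form. If $\sigma_j$ is its standard deviation, its sub-exponential norm is at most $C\sigma_j$ and its fourth moment is at most $15\sigma_j^4$.

**Zero effects.** Order the terms so that $\sigma_1\ge\sigma_2\ge\cdots$, adding zero terms if necessary. Put $n=\lceil240L\rceil$. By the Cauchy–Schwarz inequality,

$$\sum_{j\le n}\xi_j\le\Big(n\sum_j\xi_j^2\Big)^{1/2}.$$

If $\sigma_n=0$, this already rules out (5). Otherwise put $V=\sum_j\min(\sigma_j^2,\sigma_n^2)\ge n\sigma_n^2$. By Bernstein's inequality, except with probability $e^{-2L}$,

$$\sum_{j>n}\xi_j\le C(\sqrt{LV}+L\sigma_n)\le C\sqrt{LV}.$$

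The nonnegative variables $T_j=\xi_j^2\min(1,\sigma_n^2/\sigma_j^2)$ satisfy $\sum_jET_j=V$ and $\sum_jET_j^2\le15V^2/n$. The lower tail inequality for independent nonnegative variables gives

$$\Pr\Big(\sum_jT_j\le V/2\Big)\le\exp\bigg(-\frac{(V/2)^2}{2\sum_jET_j^2}\bigg)\le e^{-n/120}\le e^{-2L}.$$

Outside these two events, $V\le2\sum_j\xi_j^2$, so (5) fails for large $C_0$.

**Nonzero effects.** Let $J'\in\{J/2,J\}$ be the number of terms, and let $\sigma=\max_j\sigma_j$. We use the following case of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). A sum of $J'$ independent centered variables with $\psi_{1/2}$-norm at most one exceeds $C(\sqrt{J'x}+x^2)$ with probability at most $2e^{-x}$.

Apply this to the centered squares, and apply Bernstein's inequality to the $\xi_j$. Since $J\ge CL^2$, except with probability $e^{-2L}$,

$$\sum_j\xi_j\ge J'\mu-C\sigma\sqrt{J'L},\qquad\sum_j(\xi_j-\mu)^2\le CJ'\sigma^2 .$$

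For $\mu>0$, the right side of (5) is then at most $C_0\sqrt{LJ'}(\mu+C\sigma)$. Thus (5) holds provided that

$$\mu>0\quad\text{and}\quad\mu\ge C\sigma\sqrt{L/J}.\tag{11}$$

For a random effect, $\mu=\operatorname{tr}\Psi_q$. The covariance bound gives $\sigma_j^2\le2\|\bar\Sigma\otimes H_{jq}\|_F^2\le2J\bar v_q^2\|\bar\Sigma\|_F^2$. So the stated signal condition implies (11).

For a fixed effect, $\bar\beta_p-\beta_p$ is centered normal with covariance at most $2\bar u_p\bar\Sigma$. Hence, except with probability $e^{-2L}$,

$$\mu=\bar\beta_p^T\beta_p\ge\|\beta_p\|^2-C\|\beta_p\|\sqrt{\bar u_p\|\bar\Sigma\|L},$$

$$\sigma^2/J\le\bar u_p\,\bar\beta_p^T\bar\Sigma\bar\beta_p\le C\bar u_p\big(\|\bar\Sigma\|\|\beta_p\|^2+\bar u_p\|\bar\Sigma\|_F^2+\bar u_p\|\bar\Sigma\|^2L\big).$$

These bounds imply (11) when $\|\beta_p\|^2\ge C\bar u_p\rho(\bar\Sigma,L)$ with $C$ large. ∎

### S4. Proof of Corollary 1

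By Theorem 1 or Theorem 3, the selected model is the true model with probability at least $1-2\alpha$. On that event the two fits coincide.

In case (i), all logarithms are $O(\log N)$, $\omega\to1$, and the extra factor in Theorem 1(c) tends to one. Every threshold therefore tends to zero. Under (2), $r\ge2N\ge CL_2$ eventually.

In case (ii), $\theta_{kq}=O(\sqrt{S\omega^2L_1}+\omega^2L_1)=o(S)$, and likewise $\vartheta_q=o(S)$. Each nonzero $\Psi_q$ has effective rank of order $S$, so the extra factor in Theorem 1(c) tends to one. ∎

### S5. Proof of Proposition 1

Criterion (6) is strictly convex and separates into a problem for predictor 1 and a problem for predictors 2 and 3. Let $y_s$ be column $s$ of $Y$, and put

$$T_p=\sum_{s=1}^S(\tilde\beta_{ps}\,w_p^Ty_s)^2 .$$

By the subgradient conditions at zero, predictor 1 is selected only if $T_1>\lambda^2$. Predictors 2 and 3 are both excluded only if $T_2\le\lambda^2$. Correct selection therefore requires $T_1>T_2$.

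For $p=1$, the variable $\sqrt m\,\tilde\beta_{1s}=w_1^Ty_s/\sqrt m$ is normal with variance one and squared mean $1/20$. By the law of large numbers,

$$T_1/S\to3+6/20+1/400=3.3025 .$$

For $p=2$, the variables $\sqrt m\,\tilde\beta_{2s}$ and $w_2^Ty_s/\sqrt m$ are centered and jointly normal, with variances $4/3$ and $1$ and covariance $1$. Hence

$$T_2/S\to4/3+2>3.3025 .$$

So $T_1<T_2$ with probability tending to one. ∎
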